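# Adaptive Estimation of Functions Monotone in the Sense of Lebesgue

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate $f(0)$ in the white noise model on a $d$-dimensional cube. One estimate attains the minimax rate over all isotropic Lipschitz classes of order at most one, provided that $f$ satisfies the maximum and minimum principles. No order or direction of monotonicity is assumed. If the principles hold only on sets of diameter at most $\rho$, the same estimate has the best rate, for every $\rho$, among estimates that converge polynomially faster at the zero function. For such estimates the minimax rate is attainable exactly when $\rho$ is at least of the order of $\log n$ minimax bandwidths. Under conditions of the same kind we find the price of adaptation for orders above one, and we show that for $d\ge3$ it is a power of $\log\log n$ if the principles hold only on cubes centered at the origin.

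*Keywords:* White noise model; Adaptive estimation; Maximum principle; Minimax risk; Lipschitz classes

## 1. INTRODUCTION

Shape restrictions have a long history in nonparametric estimation; see Grenander (1956) and Barlow, Bartholomew, Bremner and Brunk (1972). One of their benefits concerns adaptation. Without a restriction, an estimate of $f(0)$ that adapts to an unknown Lipschitz order loses a power of $\log n$, as shown by Lepskii (1991) and Brown and Low (1996). Kang (1998) proved that this loss disappears for decreasing functions of one variable and orders at most one. Kang and Low (2002) treated $L_p$ losses, and Cator (2011) showed that the monotone least squares estimate adapts to each individual function. For functions that increase in each of several variables, Deng and Zhang (2020) and Han and Zhang (2020) obtained adaptive pointwise results for block estimates. Kwon and Kwon (2020) studied confidence intervals when only some known variables are monotone. Their between-class modulus, combined with the theory of Cai and Low (2005) for convex classes, already points to adaptation without loss in that setting.

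These results on monotone functions all use a known order on the domain, and in several variables there may be none. A response may increase along an unknown mixture of its inputs, or along curves. A steady temperature field without sources may have saddle points. What such functions share with monotone functions on the line is that their extreme values over any region are attained on its boundary. Lebesgue (1907) took this property as the definition of monotonicity in several variables.

We shall show that this property alone gives Kang's conclusion, in every dimension and for isotropic classes of order at most one. We also determine how much of it is needed. Suppose that it holds only on sets of diameter at most $\rho$. We find the optimal adaptive rate for every $\rho$, among estimates that are polynomially faster at the zero function. It runs from Lepskii's rate at $\rho=0$ to the minimax rate, which is reached when $\rho$ is about $\log n$ bandwidths. Our estimate does not use $\rho$. Thus even on the line it goes beyond Kang's theorem: it needs monotonicity only near the point, does not need its direction, and retains Lepskii's rate when monotonicity fails. Further theorems treat higher orders and show that neither isotropy nor the use of general open sets can simply be dropped.

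Our classes are symmetric under $f\mapsto-f$, a feature usually associated with the logarithmic loss. They are not convex for $\rho>0$, so the upper bounds of Cai and Low (2005) do not apply. The loss disappears for a geometric reason. A function that satisfies the maximum principle stays above $f(0)$ along some path from the origin, so a small bias is repeated in many small windows. The path is unknown, but the number of paths grows only exponentially with their length, and we can afford to search all of them. We borrow the comparison of bandwidths from Lepskii (1991) and Lepski and Spokoiny (1997), its penalized form from Goldenshluger and Lepski (2011), and the search over paths from the detection problem of Arias-Castro, Candès, Helgason and Zeitouni (2008). To our knowledge, the connection between the maximum principle and adaptation is new.

Section 2 gives the estimate and the theorems, and Section 3 contains the proofs.

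## 2. MAIN RESULT

Let $Q=[-1,1]^d$. Distances and diameters refer to the maximum norm $|\cdot|$. We observe

$$X_n(dt)=f(t)\,dt+\frac1{\sqrt n}W(dt),\qquad t\in Q, \tag{2.1}$$

where $W$ is Gaussian white noise and $f$ is bounded and measurable. Fix $p\ge1$ and write $R(T,f)=(E_f|T-f(0)|^p)^{1/p}$.

For $0<\alpha\le1$ let

$$\mathcal F(\alpha,M)=\{f:\ |f(x)-f(y)|\le M|x-y|^\alpha\ \text{ for all }x,y\in Q\}.$$

For $\alpha>1$ we require instead that $f$ be $\lceil\alpha\rceil-1$ times continuously differentiable, with all partial derivatives of that order in $\mathcal F(\alpha-\lceil\alpha\rceil+1,M)$.

For $0\le\rho\le2$, call a continuous function *$\rho$-monotone* if

$$\min_{\partial U}f\le f(x)\le\max_{\partial U}f \tag{2.2}$$

whenever $U\subset Q$ is open in $\mathbf R^d$, $\operatorname{diam}U\le\rho$ and $x\in U$. Let $\mathcal F_\rho(\alpha,M)$ consist of the $\rho$-monotone members of $\mathcal F(\alpha,M)$. Our upper bounds use (2.2) only at $x=0$.

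The case $\rho=0$ is no restriction. The case $\rho=2$ is monotonicity in the sense of Lebesgue, which for $d=1$ is ordinary monotonicity. It includes continuous functions that are monotone along some direction, harmonic functions, and smooth functions without critical points. It is preserved by homeomorphisms of $Q$ and by continuous monotone transformations of the values. An example with no monotone direction is $\operatorname{sgn}(t_1t_2)|t_1t_2|^\alpha$ in the plane.

We now construct the estimate. Fix an integer $r\ge1$; the main theorem uses $r=1$. For $j\ge0$ and $z\in\mathbf Z^d$ put

$$h_j=2^{-j},\qquad \sigma_j=(nh_j^d)^{-1/2},\qquad B_j(z)=2h_jz+h_jQ,\qquad B_j=B_j(0).$$

We call $B_j(z)$ a cell of level $j$. Let $K(u,v)$ be the kernel of the orthogonal projection in $L_2(Q)$ onto the polynomials of degree less than $r$, and let $\kappa^2=\max_{u\in Q}K(u,u)$. For cells inside $Q$ define

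$$\hat f_{j,z}=\frac1{h_j^d}\int_{B_j(z)}K\Big(0,\frac{t-2h_jz}{h_j}\Big)X_n(dt),\qquad 
\hat P_i(x)=\frac1{h_i^d}\int_{B_i}K\Big(\frac x{h_i},\frac t{h_i}\Big)X_n(dt).$$

For $r=1$ these are averages of the data over cells.

A *chain* is a sequence $A=(z_1,\dots,z_k)$ of distinct points of $\mathbf Z^d$ with $z_1=0$. We write $|A|=k$ and define its *cost* to be

$$k+\sum_{l=2}^k\log_2|z_l-z_{l-1}|.$$

A *path* is a chain whose steps all have length one, so its cost is $k$. Let $\mathcal A_m$ be the set of chains of cost at most $m$. For $j>i$ and $A\in\mathcal A_{j-i}$, the level $j$ cells of $A$ lie in $B_i$ by Lemma 3.1 below. Set

$$S(i,j,A)=\frac1{|A|}\sum_{z\in A}\big[\hat f_{j,z}-\hat P_i(2h_jz)\big],\qquad 
\theta(i,j,A)=\tau\sigma_j\sqrt{\frac{j-i}{|A|}},$$

where $\tau^2=8\kappa^2(2pd+2d+3)$, and let

$$\Delta_i=\sup_{j>i,\ A\in\mathcal A_{j-i}}\big(|S(i,j,A)|-\theta(i,j,A)\big)_+ .$$

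Let $\hat\imath$ be the smallest minimizer of $\Delta_i+\sigma_i$ over $i\ge0$. The estimate is

$$\hat f_n=\hat P_{\hat\imath}(0). \tag{2.3}$$

It depends on none of $\alpha$, $M$ and $\rho$. If only the chain $(0)$ were allowed, this would be a form of Lepskii's method.

Throughout, $n\ge3$ and $M\ge1$, and $C$ denotes constants that depend only on $d$, $p$ and $r$. The minimax bandwidth and rate are

$$h_*=(M^2n)^{-\frac1{2\alpha+d}},\qquad \psi=Mh_*^\alpha=M^{\frac d{2\alpha+d}}n^{-\frac\alpha{2\alpha+d}}.$$

With $L=\log(M^2n)$ and $1/0=\infty$, define

$$\Lambda=\max\Big\{1,\ \min\Big\{L^{\frac\alpha{2\alpha+d}},\ \Big(\frac{Lh_*}\rho\Big)^{\frac\alpha{2\alpha+d-1}}\Big\}\Big\}. \tag{2.4}$$

**Theorem 2.1.** *Let $r=1$.*

*(a) For all $0<\alpha\le1$, $M\ge1$ and $0\le\rho\le2$,*

$$\sup_{f\in\mathcal F_\rho(\alpha,M)}R(\hat f_n,f)\le C\Lambda\psi. \tag{2.5}$$

*In particular, for functions monotone in the sense of Lebesgue,*

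$$\sup_{f\in\mathcal F_2(\alpha,M)}R(\hat f_n,f)\le CM^{\frac d{2\alpha+d}}n^{-\frac\alpha{2\alpha+d}}. \tag{2.6}$$

*(b) Suppose that, for some unknown $v\ne0$, $f$ is nonincreasing in the direction $v$ along every line parallel to $v$. Then, with no continuity assumption,*

$$R(\hat f_n,f)\le C\inf_{0<h\le1}\Big\{\sup_{|t|\le h}|f(t)-f(0)|+(nh^d)^{-1/2}\Big\}.$$

For $d=1$ and $p=2$, (2.6) contains the risk bound of Kang (1998), and (b) is a function-by-function bound of the kind obtained by Cator (2011). By (b), the risk at a constant function is at most $Cn^{-1/2}$.

To state lower bounds, fix $\alpha$. We say that estimates $T_n$ are *fast at $g$* if $R(T_n,g)=O(n^{-\gamma})$ for some $\gamma>\alpha/(2\alpha+d)$. This holds whenever $T_n$ attains the rate of some order $\beta>\alpha$, even up to logarithmic factors, on a class containing $g$. Some such condition is needed, since an estimate tuned to one class pays no price. Our $\hat f_n$ is fast at the zero function.

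**Theorem 2.2.** *Let $0<\alpha\le1$ and $M\ge1$.*

*(a) There is $c>0$, depending only on $d$, such that $\sup_{f\in\mathcal F_\rho(\alpha,M)}R(T,f)\ge c\psi$ for every estimate $T$ and every $\rho$.*

*(b) If $T_n$ is fast at the zero function, there is $c>0$ such that for all large $n$ and all $0\le\rho\le2$,*

$$\sup_{f\in\mathcal F_\rho(\alpha,M)}R(T_n,f)\ge c\Lambda\psi .$$

Thus $\Lambda$ is the exact order of the price of adaptation. For fixed $\alpha$ and $M$, it stays bounded along a sequence $\rho_n$ if and only if $\rho_n/(h_*\log n)$ is bounded away from zero.

We next consider orders above one.

**Theorem 2.3.** *(a) Let $r\ge2$. Then $R(\hat f_n,f)\le Cn^{-1/2}$ for polynomials $f$ of degree less than $r$, and*

$$\sup_{f\in\mathcal F_\rho(\alpha,M)}R(\hat f_n,f)\le C(1-\alpha)^{-1/2}\Lambda\psi\qquad(0<\alpha<1,\ 0\le\rho\le2), \tag{2.7}$$

$$\sup_{f\in\mathcal F(\alpha,M)}R(\hat f_n,f)\le CL^{\frac\alpha{2\alpha+d}}\psi\qquad(0<\alpha\le r). \tag{2.8}$$

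*(b) Fix $\alpha\ge1$ and $M\ge1$, and let $T_n$ be fast at $g(t)=-M(t_1+\dots+t_d)/(2d)$. For some $c>0$ and all large $n$, its maximum risk over the coordinatewise nonincreasing members of $\mathcal F(\alpha,M)$ is at least $cL^{\alpha/(2\alpha+d)}\psi$.*

So, on $\mathcal F_2(\alpha,M)$ and among estimates that are fast at linear functions, the logarithm can be avoided exactly when $\alpha<1$. Also, no estimate is rate optimal on both $\mathcal F_2(1,M)$ and $\mathcal F_2(\beta,M)$ for any $\beta>1$. The range $0<\alpha\le1$ in (2.6) therefore cannot be enlarged.

The last theorem concerns two other ways in which one might try to extend (2.6). Let $\mathcal F^*(\alpha,M)$ consist of the $f\in\mathcal F(\alpha,M)$ that satisfy (2.2) at $x=0$ for the cubes $U=(-s,s)^d$, $0<s\le1$. The sets $\{f\ge f(0)\}$ and $\{f\le f(0)\}$ then have points at every distance from the origin, but these points need not be joined to it.

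**Theorem 2.4.** *Fix $0<\alpha\le1$ and $M\ge1$.*

*(a) For $r=1$, the maximum risk of $\hat f_n$ over $\mathcal F^*(\alpha,M)$ is at most $C(1+\log L)^{\alpha/(2\alpha+d)}\psi$. If $d\ge3$ and $T_n$ is fast at the zero function, its maximum risk over this class is at least $c(1+\log L)^{\alpha/(2\alpha+d)}\psi$ for some $c>0$ and all large $n$.*

*(b) Let $T_n$ be fast at $g(t)=-\frac M4\operatorname{sgn}(t_1)|t_1|^\alpha$. For some $c>0$ and all large $n$, its maximum risk over the members of $\mathcal F(\alpha,M)$ that are nonincreasing in $t_1$ is at least $cL^{\alpha/(2\alpha+d)}\psi$.*

We do not claim that the upper bound in (a) is sharp for $d\le2$. In (b), $g$ belongs to the anisotropic class of orders $(\alpha,1,\dots,1)$, whose minimax rate is polynomially faster than $\psi$ when $d\ge2$ and $\alpha<1$. Hence anisotropic adaptation without loss is impossible under monotonicity in one variable, and so also under Lebesgue's condition.

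## 3. PROOF OF THE MAIN RESULT

We begin with five lemmas. Write $\|\cdot\|_q$ for the $L_q$ norm of a random variable, and put

$$P_i=E\hat P_i,\qquad e_i=|P_i(0)-f(0)|,\qquad b_i=\inf_P\sup_{B_i}|f-P|,$$

where $P$ ranges over polynomials of degree less than $r$. Also put

$$D_i=\sup_{j>i,\ A\in\mathcal A_{j-i}}\big(|ES(i,j,A)|-2\theta(i,j,A)\big)_+ .$$

Thus $e_i$ is the bias at level $i$, and $D_i$ measures the lack of fit that the chains can detect.

**Lemma 3.1.** *If $A\in\mathcal A_m$, then $|A|\le m$ and $B_{i+m}(z)\subset B_i$ for all $z\in A$. Moreover, $\mathcal A_m$ has at most $2^{(2d+2)m}$ elements.*

**Proof:** The first claim is clear. The numbers $2|z_l-z_{l-1}|$ are at least 2 and have product at most $2^{m-1}$, so their sum is at most $2^{m-1}$. Hence $2|z|+1\le2^m$ for $z\in A$, which gives the inclusion.

Let $s=2d+2$. At most $(3k)^d$ lattice points have norm $k$, so

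$$\sum_{u\in\mathbf Z^d\setminus\{0\}}(2|u|)^{-s}\le2^{-s}3^d\sum_{k\ge1}k^{-d-2}\le\frac12 .$$

The sum of $2^{-s\cdot\mathrm{cost}(A)}$ over all chains is therefore at most $2^{-s}\sum_{k\ge1}2^{-(k-1)}\le1$. Each member of $\mathcal A_m$ contributes at least $2^{-sm}$. □

**Lemma 3.2.** *Let $j\ge0$ and $y\ge0$. If $e_i\le D_i+y$ for all $i<j$, then*

$$R(\hat f_n,f)\le C(y+b_j+\sigma_j).$$

**Proof:** We first bound the noise. Let

$$Z_i=\sup_{m\ge1,\ A\in\mathcal A_m}\big(|S-ES|-\theta\big)_+,$$

where $S$ and $\theta$ are evaluated at $(i,i+m,A)$. The variables $\hat f_{i+m,z}$, $z\in A$, are independent, with standard deviation at most $\kappa\sigma_{i+m}$. For $x\in B_i$, the standard deviation of $\hat P_i(x)$ is at most $\kappa\sigma_i$, and $\sigma_i\le\sigma_{i+m}/\sqrt{|A|}$ because $|A|\le m\le2^{dm}$. So $S-ES$ is centered normal with standard deviation at most $w=2\kappa\sigma_{i+m}/\sqrt{|A|}$. It follows that

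$$P(|S-ES|>\theta+u)\le2e^{-\theta^2/(2w^2)}e^{-u^2/(2w^2)}\qquad(u\ge0).$$

Here $\theta^2/(2w^2)=(2pd+2d+3)m$. Integrating and using Lemma 3.1, we get

$$EZ_i^{4p}\le C\sigma_i^{4p}\sum_{m\ge1}2^{(2d+2)m}\,2^{2pdm}\,e^{-(2pd+2d+3)m}\le C\sigma_i^{4p}. \tag{3.1}$$

The kernel $K$ is bounded and reproduces polynomials of degree less than $r$, and all the cells involved lie in $B_i$. Hence $|ES|\le Cb_i$, and

$$e_i\le Cb_i,\qquad D_i\le Cb_i,\qquad \Delta_i\le Cb_i+Z_i,\qquad D_i\le\Delta_i+Z_i. \tag{3.2}$$

In particular every $\Delta_i$ is almost surely finite. Since $\sigma_i\to\infty$, the index $\hat\imath$ is well defined.

The sequence $b_i$ is nonincreasing. Let $J$ be the smallest index with $b_J\le\sigma_J$. If $j\ge J$, then $\sigma_J\le\sigma_j$. If $j<J$, then $\sigma_J=2^{d/2}\sigma_{J-1}<2^{d/2}b_j$. In either case

$$\sigma_J\le C(b_j+\sigma_j). \tag{3.3}$$

Put $V=\Delta_J+\sigma_J$. Then $\Delta_{\hat\imath}+\sigma_{\hat\imath}\le V$, and $\|V\|_{4p}\le C\sigma_J$ by (3.1) and (3.2). If $\hat\imath\ge J$, then $D_{\hat\imath}\le Cb_J\le C\sigma_J$. Otherwise $D_{\hat\imath}\le V+\sum_{i<J}Z_i$. As $\sigma_i$ increases geometrically,

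$$\|D_{\hat\imath}\|_p\le C\sigma_J. \tag{3.4}$$

Let $\xi_i=\hat P_i(0)-P_i(0)$. The event $\hat\imath=i$ implies $V\ge\sigma_i$. By the Cauchy–Schwarz and Markov inequalities,

$$\begin{aligned}\|\xi_{\hat\imath}\|_p&\le\sum_{i\le J}\|\xi_i\|_p+\sum_{i>J}\|\xi_i\|_{2p}\,P(V\ge\sigma_i)^{1/(2p)}\\
&\le C\sigma_J+C\sum_{i>J}\sigma_i(\sigma_J/\sigma_i)^2\le C\sigma_J.\end{aligned} \tag{3.5}$$

Finally, $e_i\le Cb_j$ for $i\ge j$. Together with the hypothesis, this gives

$$|\hat f_n-f(0)|\le|\xi_{\hat\imath}|+D_{\hat\imath}+y+Cb_j .$$

Now apply (3.3)–(3.5). □

**Lemma 3.3.** *Let $r=1$, $j\ge0$, $b\ge0$ and $\lambda\ge1$, and suppose that $|f-f(0)|\le b$ on $B_j$. Suppose that for each $1\le m\le j$ there are chains $A^+,A^-\in\mathcal A_m$, each with at least $m/\lambda$ points, such that $f\ge f(0)-b$ on the level $j$ cells of $A^+$ and $f\le f(0)+b$ on those of $A^-$. Then*

$$R(\hat f_n,f)\le C(b+\sigma_j\sqrt\lambda).$$

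**Proof:** Let $i<j$ and take the chains for $m=j-i$. The polynomial $P_i$ is a constant. If $P_i\le f(0)$, then $ES(i,j,A^+)\ge e_i-b$. Otherwise $ES(i,j,A^-)\le-(e_i-b)$. In both cases $e_i\le D_i+2\tau\sigma_j\sqrt\lambda+b$. Since $b_j\le b$, Lemma 3.2 applies. □

**Lemma 3.4.** *Let $f$ be $\rho$-monotone and let $1\le k\le\min\{j,1+\rho/(4h_j)\}$. There is a path of $k$ points whose level $j$ cells all meet $\{f\ge f(0)\}$. The same holds for $\{f\le f(0)\}$.*

**Proof:** It is enough to treat the first set, and we may assume $k\ge2$. Cells $B_j(z)$ with $|z|\le k-1$ lie in $Q$, because $2k-1\le2^j$. Call $z$ good if $|z|\le k-1$ and $B_j(z)$ meets $\{f\ge f(0)\}$. Let $G$ be the set of points that can be reached from $0$ by a path of good points. If some $z\in G$ has $|z|=k-1$, the first $k$ points of a path to it will do.

Otherwise $|z|\le k-2$ on $G$. Let $U$ be the interior of $\bigcup_{z\in G}B_j(z)$. Then $0\in U\subset Q$ and $\operatorname{diam}U\le(4k-6)h_j\le\rho$. Each $t\in\partial U$ lies in a cell $B_j(z)$ with $z\in G$ and in a cell $B_j(z')$ with $z'\notin G$. Since $|z-z'|=1$ and $|z'|\le k-1$, the second cell does not meet $\{f\ge f(0)\}$. Thus $f<f(0)$ on the compact set $\partial U$, which contradicts (2.2). □

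The next lemma is a version of the constrained risk inequality of Brown and Low (1996), with the usual second moment bound for mixtures.

**Lemma 3.5.** *Let $\pi$ be a distribution on finitely many functions $f$, all with $f(0)=g(0)+\delta$, where $\delta>0$. For independent $f,f'$ drawn from $\pi$, put*

$$\chi=E\exp\Big(n\int_Q(f-g)(f'-g)\Big).$$

*If $\chi\,(2R(T,g)/\delta)^p\le1/4$, then $R(T,f)\ge\delta/4$ for one of these functions.*

**Proof:** The number $\chi$ is the second moment under $P_g$ of the likelihood ratio of the mixture. The event $|T-g(0)|\ge\delta/2$ has $P_g$-probability at most $(2R(T,g)/\delta)^p$. By the Cauchy–Schwarz inequality, its probability under the mixture is at most $1/2$. Hence $P_f(|T-f(0)|>\delta/2)\ge1/2$ for some $f$. □

Suppose that $T_n$ is fast at $g$ with exponent $\gamma$, and put $\varepsilon=\frac12\big(\gamma-\frac\alpha{2\alpha+d}\big)$. The hypothesis of Lemma 3.5 then holds for all large $n$ whenever $\delta$ is at least a fixed multiple of $\psi$ and

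$$\log\chi\le\varepsilon\log n. \tag{3.6}$$

We shall use the following choice of bandwidth several times. Given $1\le\lambda\le L$, let $h=h_*\lambda^{1/(2\alpha+d)}$. Then $h_*\le h\le1$, because $L\le M^2n$. Choose $j$ with $h_j\le h<2h_j$. Then

$$nM^2h^{2\alpha+d}=\lambda,\qquad Mh^\alpha=\lambda^{\frac\alpha{2\alpha+d}}\psi,\qquad \sigma_j\sqrt\lambda\le2^{d/2}Mh^\alpha,\qquad j\le3L. \tag{3.7}$$

In particular, let $\lambda_\rho=\Lambda^{(2\alpha+d)/\alpha}$, which lies in $[1,L]$. For the corresponding $h$ we have $Mh^\alpha=\Lambda\psi$ and

$$\lambda_\rho=\max\{1,\min\{L,Lh/\rho\}\}. \tag{3.8}$$

Indeed, $\Lambda$ is below, equal to or above the first entry of the minimum in (2.4) according as $\lambda_\rho$ is below, equal to or above $L$. The same is true of the second entry and $Lh/\rho$.

**Proof of Theorem 2.1:** (a) Take $h$ and $j$ for $\lambda=\lambda_\rho$, and let $k_0=1+\lfloor\rho/(4h_j)\rfloor$. Since $k_0\ge\max\{1,\rho/(4h)\}$, (3.7) and (3.8) give

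$$j/k_0\le12\lambda_\rho. \tag{3.9}$$

For $1\le m\le j$, take the two paths of Lemma 3.4 with $k=\min\{m,k_0\}$. They belong to $\mathcal A_m$, and $m/k\le12\lambda_\rho$. On any cell of level $j$, the oscillation of $f$ is at most $M(2h_j)^\alpha\le2Mh^\alpha$. Lemma 3.3 and (3.7) now give

$$R(\hat f_n,f)\le C\big(Mh^\alpha+\sigma_j\sqrt{\lambda_\rho}\big)\le C\Lambda\psi .$$

For (2.6), note that $Lh_*=Le^{-L/(2\alpha+d)}\le(d+2)/e$ and $\alpha/(2\alpha+d-1)\le1/2$. Hence $\Lambda\le\sqrt d$ when $\rho=2$.

(b) Normalize $|v|=1$. Given $0<h\le1$, choose $j\ge1$ with $2h_j\le h<4h_j$, and let $b=\sup_{|t|\le h}|f(t)-f(0)|$. Obtain $z_l$ from $(l-1)v$ by applying $x\mapsto\lfloor x+1/2\rfloor$ to each coordinate. Then $(z_1,\dots,z_m)$ is a path for every $m$. If $l\le j$ and $t\in B_j(z_l)$, the point $t'=t-2h_j(l-1)v$ satisfies $|t'|\le2h_j\le h$. Therefore $f(t)\le f(t')\le f(0)+b$. Using $-v$ gives a path on whose cells $f\ge f(0)-b$. Apply Lemma 3.3 with $\lambda=1$. □

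**Proof of Theorem 2.2:** (a) Let $H(s)=\operatorname{sgn}(s)|s|^\alpha$, so that $|H(s)-H(s')|\le2|s-s'|^\alpha$. For $0<\eta\le1$ and $0<h\le1$ put

$$g(t)=-\tfrac M4H(t_1),\qquad f(t)=-\tfrac M4H\big(t_1-\eta(h-|t|)_+\big). \tag{3.10}$$

The argument of $H$ in $f$ is 2-Lipschitz in $t$ and nondecreasing in $t_1$. So $f$ and $g$ lie in $\mathcal F(\alpha,M)$ and are nonincreasing in $t_1$. Following the line through $x$ parallel to the first axis shows that they satisfy (2.2) for every $U$.

We have $\delta=f(0)-g(0)=\frac M4(\eta h)^\alpha$. Also $|f-g|\le2\delta$, and $f=g$ outside $hQ$. For the point mass at $f$,

$$\log\chi\le2^{d-2}\eta^{2\alpha}\,nM^2h^{2\alpha+d}. \tag{3.11}$$

Take $\eta=1$ and $h=h_*$, so that $\delta=\psi/4$ and $\log\chi\le2^{d-2}$. Either $R(T,g)\ge\delta/(8\chi)$, or Lemma 3.5 gives $R(T,f)\ge\delta/4$.

(b) By (a) we may assume $\lambda_\rho>1$. Take $h$ for $\lambda=\lambda_\rho$. Let $I=[0,\rho]\times\{0\}^{d-1}$ and define, on $\mathbf R^d$,

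$$f(t)=\delta\big(1-\operatorname{dist}(t,I)/h\big)_+,\qquad \delta=c_0Mh^\alpha,\quad 0<c_0\le1 .$$

Then $|f(x)-f(y)|\le\delta\min\{1,|x-y|/h\}\le M|x-y|^\alpha$.

To check (2.2), let $U$ be open with $\operatorname{diam}U\le\rho$, and let $x\in U$. The union of $I$ and a shortest segment from $x$ to $I$ is connected, and $f\ge f(x)$ on it. This union is not contained in $U$, since an open set containing $I$ has diameter greater than $\rho$. So it meets $\partial U$. On the other hand, $\operatorname{dist}(\cdot,I)$ is nondecreasing along one of the two rays from $x$ parallel to the first axis, and this ray also meets $\partial U$. Thus $f\in\mathcal F_\rho(\alpha,M)$.

With $g=0$, (3.7) and (3.8) give

$$\log\chi\le n\delta^2(2h)^{d-1}(2h+\rho)\le2^dc_0^2\lambda_\rho(1+\rho/h)\le2^{d+1}c_0^2L .$$

For small $c_0$ and large $n$, both chosen independently of $\rho$, (3.6) holds. Hence $R(T_n,f)\ge c_0\Lambda\psi/4$. □

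**Proof of Theorem 2.3:** (a) For a polynomial of degree less than $r$ we have $b_0=0$, and Lemma 3.2 applies with $j=0$ and $y=0$.

For (2.8), take $h$ and $j$ for $\lambda=L$. Taylor's formula gives $b_j\le CMh^\alpha$. For $i<j$ and the chain $A=(0)$,

$$|ES(i,j,A)|=|P_j(0)-P_i(0)|\ge e_i-Cb_j .$$

So $e_i\le D_i+2\tau\sigma_j\sqrt j+Cb_j$, and (2.8) follows from Lemma 3.2 and (3.7).

For (2.7), take $h$, $j$ and $k_0$ as in the proof of Theorem 2.1(a). Let $i<j$ and $m=j-i$. By symmetry assume $P_i(0)\le f(0)$. Put

$$k=\min\{k_0,\lceil(1-\alpha)m\rceil\}.$$

Then $k\le m$ and $k\le2\cdot2^{(1-\alpha)m}$, and $m/k\le12\lambda_\rho/(1-\alpha)$ by (3.9). Let $A$ be the path of $k$ points that Lemma 3.4 gives for $\{f\ge f(0)\}$. Since $K(0,\cdot)$ is bounded and integrates to one,

$$E\hat f_{j,z}\ge f(0)-CMh_j^\alpha\qquad(z\in A).$$

The polynomial $P_i-f(0)$ is the projection on $B_i$ of a function bounded by $Mh_i^\alpha$. Its gradient on $B_i$ is therefore at most $CMh_i^{\alpha-1}$, and for $z\in A$,

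$$|P_i(2h_jz)-P_i(0)|\le CMh_i^{\alpha-1}kh_j=CMh_j^\alpha\,k\,2^{-(1-\alpha)m}\le CMh_j^\alpha .$$

Hence $ES(i,j,A)\ge e_i-CMh^\alpha$, so that

$$e_i\le D_i+C\sigma_j\sqrt{\lambda_\rho/(1-\alpha)}+CMh^\alpha .$$

Lemma 3.2 and (3.7) give (2.7).

(b) Take $h$ for $\lambda=L$. Let $\phi$ be infinitely differentiable and supported in $Q$, with $\phi(0)=1$. Put $f=g+\delta\phi(\cdot/h)$ with $\delta=c_0Mh^\alpha$. For small $c_0$, the perturbation belongs to $\mathcal F(\alpha,M/2)$. Its first partial derivatives are then also at most $M/(2d)$ in absolute value, because $h^{\alpha-1}\le1$. As $g\in\mathcal F(\alpha,M/2)$, the function $f$ lies in $\mathcal F(\alpha,M)$ and is coordinatewise nonincreasing. Finally $\log\chi=c_0^2L\int\phi^2$, so (3.6) holds for small $c_0$ and large $n$. Lemma 3.5 gives the claim. □

**Proof of Theorem 2.4:** (a) Take $h$ and $j$ for $\lambda=1+\log L$. For $1\le m\le j$ let

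$$k=\max\{1,\lfloor m/(2+\log_2m)\rfloor\}.$$

Put $t^{(1)}=0$. For $2\le l\le k$, choose $t^{(l)}\in Q$ with $|t^{(l)}|=2(l-1)h_j$ and $f(t^{(l)})\ge f(0)$. A cell $B_j(z_l)$ containing $t^{(l)}$ has $|z_l|=l-1$. So $(z_1,\dots,z_k)$ is a chain with steps of length at most $2k$. Its cost is $1$ if $k=1$, and at most $k(2+\log_2k)\le m$ otherwise. Also

$$m/k\le2(2+\log_2j)\le8\lambda .$$

The set $\{f\le f(0)\}$ is treated in the same way. Lemma 3.3 with $b=2Mh^\alpha$, together with (3.7), proves the upper bound.

For the lower bound let $d\ge3$, and keep the same $h$ and $\lambda$. For $0\le l\le\lceil1/h\rceil$, choose $w_l$ independently and uniformly from $\{w\in\mathbf Z^{d-1}:|w|\le l/2\}$. This set has $N_l\ge\max\{1,l\}^2$ elements. Put

$$I_l=[lh,(l+1)h]\times\{2hw_l\},\qquad f(t)=\delta\Big(1-\frac1h\operatorname{dist}\Big(t,\bigcup_lI_l\Big)\Big)_+,$$

where $\delta=c_0Mh^\alpha$ and $c_0^2=2^{-d-2}$. The union of the $I_l$ contains the origin and a point of every norm $s\le1$. At all these points $f$ takes its maximum value $\delta$. Hence $f\in\mathcal F^*(\alpha,M)$.

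Let $f'$ be built in the same way from an independent sequence $w'$. The open $h$-neighborhood of $I_l$ has volume $3h(2h)^{d-1}\le2^{d+1}h^d$. It meets the support of $f'$ only if $w_l=w'_{l'}$ for some $l'$ with $|l'-l|\le2$. Given $w'$, these events are independent and have probabilities at most $5/N_l$. Each one that occurs contributes at most $2^{d+1}n\delta^2h^d=\lambda/2$ to $n\int ff'$. Therefore, with $g=0$,

$$\log\chi\le\sum_l\log\Big(1+\frac{5e^{\lambda/2}}{N_l}\Big)\le15e^{\lambda/2}=15\sqrt{eL}.$$

This satisfies (3.6) for large $n$, and Lemma 3.5 gives the lower bound.

(b) Use the pair (3.10), with $h$ taken for $\lambda=L$. By (3.11), $\log\chi\le2^{d-2}\eta^{2\alpha}L$, so (3.6) holds for a small fixed $\eta$ and large $n$. Lemma 3.5 gives

$$R(T_n,f)\ge\frac{\eta^\alpha}{16}L^{\frac\alpha{2\alpha+d}}\psi .\qquad\square$$
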